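\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,bbm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tp}{\tilde{p}}
\DeclareMathOperator{\tr}{tr}

\title{Learning Every Neuron with Bias from a Single Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
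Gradient descent on a ReLU neuron with a bias term can fail when the target neuron is rarely active. We ask whether one initialization, fixed in advance, can lead to exact recovery of every target, and call such an initialization universal. For every centered input density with finite variance, we show that zero weights with any positive bias are universal. Whether the weights can be non-zero is governed by a sharp threshold at input variance one: for bounded inputs, a large bias makes the initialization universal if and only if the weights have no component along a principal direction of variance below one. For every spherically symmetric distribution we determine the universal initializations of gradient flow exactly. Below the threshold they form a ray, and above it they form an open cone whose aperture solves a one-dimensional equation. The main tool is a potential function which shows that a positive bias makes gradient descent follow a decreasing family of losses, leading from least squares to the ReLU loss.
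\end{abstract}

\section{Introduction}

A single ReLU neuron is the smallest model in which training can end at a dead unit, one that outputs zero on all inputs. Vardi, Yehudai and Shamir \cite{VYS} showed that this is a real obstacle once the neuron has a bias term. They studied the realizable objective
\begin{equation}\label{eq:F}
F(w)=\E\left[\tfrac12\big(\sigma(w^\top x)-\sigma(v^\top x)\big)^2\right],\qquad \sigma(s)=\max\{0,s\},
\end{equation}
where the input is $x=(\tx,1)\in\R^{d+1}$, the learned neuron is $w=(\tw,b_w)$, and the target is $v=(\tv,b_v)$. For inputs uniform on a ball, they exhibited a target on which gradient flow, started with random weights and zero bias, fails with probability at least $\frac12-o_d(1)$. They also proved that gradient descent converges whenever $F(w_0)<F(0)$, and that a small random initialization meets this condition if $b_v$ is not too negative.

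No fixed $w_0$ satisfies $F(w_0)<F(0)$ for all targets, since the labels can be arbitrarily small compared with the output of $w_0$. For such a target the neuron first has to shrink by many orders of magnitude, and it may die on the way. This raises the following question:
\begin{center}
\emph{Is there an initialization from which gradient descent learns every target neuron?}
\end{center}
We call such an initialization \emph{universal}. It has to work for all directions, norms and biases of the target at once. We show that universal initializations exist and describe them. Our results are the following:

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:neg} we give three obstructions to universality for bounded centered inputs. In particular, the initial bias must be positive. For inputs on a ball, any random initialization with zero bias fails on a suitable fixed target with probability arbitrarily close to $1$.

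\item In Section~\ref{sec:mono} we give a sufficient condition for universality. It implies that for every centered density with finite variance, $w_0=(0,b)$ is universal for every $b>0$. No symmetry, spread or restriction on $b_v$ is needed, and the step size does not depend on the target. Under the boundedness assumptions of \cite{VYS} the rate is linear, and the scale of $w_0$ enters the iteration count only through a logarithm.

\item In Section~\ref{sec:threshold} we prove a threshold in the input covariance $\Sigma$. For bounded centered inputs, random weights of any given norm can be made universal by a choice of bias if and only if $\Sigma\succeq I$. Whitened inputs lie exactly at the threshold. If the coordinates have unit variance but are correlated, then almost no initialization is universal for gradient flow.

\item In Section~\ref{sec:sym} we find all universal initializations of gradient flow for every spherically symmetric distribution, bounded or not. For example, for $\mathcal N(0,I)$ they form the ray $\{(0,b):b>0\}$. For $\mathcal N(0,2I)$ they form the cone $b_w>\kappa\norm{\tw}$, with $\kappa\approx0.72$ in every dimension.
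\end{itemize}

\section*{Related work}

The closest work is \cite{VYS}. We use its principle that a loss below $F(0)$ forces convergence, and its small-ball argument for the rate. Our contribution concerns the earlier phase of training, in which the loss is still above $F(0)$. The restriction on $b_v$ in \cite[Corollary 5.5]{VYS} is shown there to be necessary, up to a constant, for zero initial bias. For centered inputs, our results remove it by changing the initialization.

For a neuron without bias, convergence of gradient methods was studied in \cite{Sol,YS,FCG}, and recently for smooth activations and product distributions in \cite{Young}. Two tools that we use come from this line of work: the distance to the target does not increase, and under spherical symmetry neither does the angle \cite{YS}. Soltanolkotabi \cite{Sol} starts at the origin with the convention $\sigma'(0)=1$, so that the first step is a least squares step. A positive bias gives us the benefit of that step without relying on the convention.

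With a bias, Awasthi, Tang and Vijayaraghavan \cite{ATV} proved agnostic guarantees for gradient descent under Gaussian and related distributions, for targets of moderate bias and a multi-scale random initialization. Guo and Vijayaraghavan \cite{GV} handle arbitrary bias under Gaussian inputs with a different algorithm. GLMtron \cite{KKKS} needs almost no distributional assumptions, but it does not follow the gradient of \eqref{eq:F}. We are not aware of earlier work on the set of initializations that succeed for all targets.

Initializing ReLU biases at a positive value is an old heuristic \cite{KSH}. The death of single units during training was studied in \cite{DY,ACKS}, and dead and always-active neurons in teacher-student networks in \cite{SMMGB}. Our potential function resembles graduated non-convexity \cite{BZ}, although here the algorithm is not modified. In the negative results we rescale a homogeneous gradient flow, which is a standard device in the study of such flows (e.g., \cite{BB}).

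\section{Preliminaries}

\paragraph{Notations.}
For $w\in\R^{d+1}$ we write $\tw$ for its first $d$ coordinates and $b_w$ for the last one. Throughout, $\tx$ has a density on $\R^d$ and $\E\norm{\tx}^2<\infty$. Let $M=\E[xx^\top]$, and let $\lambda>0$ and $\Lambda\ge1$ be its smallest and largest eigenvalues. The inputs are \emph{centered} if $\E\tx=0$. In that case $M$ is block diagonal, with blocks $\Sigma=\E[\tx\tx^\top]$ and $1$, and we let
\[
\Vcal=\text{the span of the eigenvectors of $\Sigma$ with eigenvalue at least $1$}.
\]
We denote the label by $y=\sigma(v^\top x)$, and split the objective as
\[
F(w)=F(0)+H(w)-L(w),\qquad H(w)=\tfrac12\E\big[\sigma(w^\top x)^2\big],\qquad L(w)=\E\big[y\,\sigma(w^\top x)\big].
\]

\paragraph{Gradient methods.}
We take $\sigma'(0)=0$, so that
\[
\nabla F(w)=\E\big[(\sigma(w^\top x)-y)\,\one(w^\top x>0)\,x\big].
\]
This is continuous away from the origin. We consider two methods:
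\begin{itemize}[leftmargin=*]
\item \textbf{Gradient descent:} $w_{t+1}=w_t-\eta\nabla F(w_t)$, with any fixed step size $0<\eta<1/\Lambda$.
\item \textbf{Gradient flow:} $\dot w_t=-\nabla F(w_t)$. Solutions from $w_0\neq0$ exist for all time and avoid the origin (Lemma~\ref{lem:basic}), and our statements hold for every solution. The origin is treated as stationary.
\end{itemize}
A statement that does not name a method holds for both.

\begin{definition}
A target $v$ is \emph{non-trivial} if $\Pr[v^\top x>0]>0$. An initialization $w_0$ is \emph{universal} if $w_t\to v$ for every non-trivial target $v$.
\end{definition}

Some of our results use the following assumption.

\begin{assumption}\label{ass:bdd}
The inputs are centered, and $\norm{\tx}\le r$ almost surely.
\end{assumption}

\section{Negative results}\label{sec:neg}

\subsection{Initializations that die}

\begin{theorem}\label{thm:neg}
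Under Assumption~\ref{ass:bdd}, suppose that $w_0\ne0$ satisfies one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $b_{w_0}\le0$.
\item $\E[\sigma(w_0^\top x)^2]<\norm{w_0}^2$.
\item $b_{w_0}>r\norm{\tw_0}$ and $\tw_0\notin\Vcal$.
\end{enumerate}
Then there is a non-trivial target with $\norm{\tv}=1$ such that $F(w_t)\ge F(0)>0$ for all $t$.
\end{theorem}

In case (c) the neuron starts out active on every input, and increasing its bias does not help. To see why, consider training on the label $0$. While the neuron is active everywhere, its bias decays at rate $1$, and its weight along a principal direction decays at a rate equal to the variance in that direction. A weight in a direction of variance below $1$ therefore outlasts the bias. We show that the bias then turns negative and the neuron converges to a dead point other than the origin. A target supported on a small cap perturbs this trajectory too little to prevent it. The proof is in Appendix~\ref{app:neg}.

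On a ball, the target can be chosen before the initialization is drawn.

\begin{corollary}\label{cor:neg}
Suppose that $d\geq2$, and that the inputs are centered with support $\{\norm{\tx}\le r\}$. Let $w_0\neq0$ be random and satisfy one of (a)--(c) almost surely. Then there is a unit vector $a$ such that, for the target $v=(a,-r+\epsilon)$, the probability that $F(w_t)\ge F(0)$ for all $t$ tends to $1$ as $\epsilon\to0^+$.
\end{corollary}

Thus, in the example of \cite[Theorem 3.2]{VYS}, a smaller cap brings the failure probability close to $1$. As in that example, $F(0)$ is small, and the failure is that the neuron never improves on the zero predictor.

\subsection{Inputs that are not centered}

Without centering, universal initializations need not exist.

\begin{proposition}\label{prop:none}
If $d=1$ and $\tx$ is uniform on $[-3/2,2]$, then no initialization is universal for gradient flow.
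\end{proposition}

\section{Convergence for monotone initializations}\label{sec:mono}

\subsection{A sufficient condition for universality}

The \emph{linear trajectory} of $w_0$ is $u_t=(I-\eta M)^tw_0$ for gradient descent, and $u_t=e^{-tM}w_0$ for gradient flow. It describes a linear model trained on the label $0$, and it tends to $0$.

\begin{definition}
An initialization $w_0\ne0$ is \emph{monotone} if $(Mu_t)^\top x\ge0$ for all $t\ge0$ and all $x$ in the support. Equivalently, $u_t^\top x$ is non-increasing in $t$ for each such $x$.
\end{definition}

This condition does not involve the target.

\begin{theorem}\label{thm:mono}
Every monotone initialization is universal. Moreover, with $m=\E[yx]$, gradient descent from a monotone initialization satisfies for all $t\geq1$
\begin{equation}\label{eq:gap}
F(w_t)\le F(0)-\frac\eta2\norm{m}^2+\Lambda\norm{u_t}\norm{w_t}.
\end{equation}
\end{theorem}

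We prove the theorem in Appendix~\ref{app:mono}. The idea is to write $w_t=u_t+z_t$. The difference $z_t$ starts at $0$ and performs gradient descent on the time-dependent objective $G(\cdot,u_t)$, where
\begin{equation}\label{eq:G}
G(z,u)=\E\Big[\tfrac12(z^\top x)^2-\nu_y(u^\top x+z^\top x)+y\,u^\top x\Big],\qquad \nu_y(s)=y\,\sigma(s)+\tfrac12\sigma(-s)^2 .
\end{equation}
Up to the constant $F(0)$, this is the least squares loss of $z$ when $u+z$ is active everywhere, and it is the ReLU loss of $z$ when $u=0$. Since labels are non-negative, the slope of $\nu_y$ is at most $y$, so lowering $u^\top x$ can only lower $G$. Hence both the motion of $z_t$ and the motion of $u_t$ decrease $G$. The progress made in the first step is never lost, however small it is compared with $F(w_0)$.

\begin{corollary}\label{cor:mono}
Each of the following initializations is monotone, and hence universal:
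\begin{enumerate}[leftmargin=*]
\item Any eigenvector $w_0$ of $M$ with $w_0^\top x\ge0$ on the support.
\item For centered inputs, $w_0=(0,b)$ with any $b>0$.
\item Under Assumption~\ref{ass:bdd}, any $w_0\neq0$ with $\tw_0\in\Vcal$ and $b_{w_0}\ge r\norm{\Sigma\tw_0}$.
\end{enumerate}
\end{corollary}

The first item also applies to some non-centered distributions. For instance, if the inputs have non-negative coordinates, then the Perron eigenvector of $M$ is universal.

\subsection{The rate of convergence}

For the rate we adopt Assumption 5.1 of \cite{VYS}.

\begin{theorem}\label{thm:rate}
Suppose that $\norm x\le c$ almost surely, and that the marginal of $\tx$ in every direction has density at most $c'$, where $c,c'\ge1$. Let $w_0$ be monotone, and let $v$ be a non-trivial target with $\norm v=1$. Put
\[
\delta=\eta F(0)^2,\qquad \gamma=\frac{\delta^3}{64c^8c'^2},\qquad T_0=\left\lceil\frac1{\eta\lambda}\log\frac{\Lambda(\norm{w_0}+2)^2}{\delta}\right\rceil .
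\]
Then gradient descent satisfies $\norm{w_t-v}^2\le(1-\eta\gamma)^{t-T_0}\norm{w_0-v}^2$ for all $t\ge T_0$.
\end{theorem}

In \cite[Theorem 5.2]{VYS}, the step size is proportional to the cube of the initial gap $F(0)-F(w_0)$. Here there need be no initial gap, and $\eta=1/(2\Lambda)$ serves for all targets.

\begin{remark}[Finite samples]\label{rem:finite}
For gradient descent, the proof of \eqref{eq:gap} uses the density only to ensure that $w_0^\top x>0$ almost surely. Consider the empirical distribution of $n>d$ inputs, any $d+1$ of which are linearly independent. If $w_0$ is monotone for this distribution and active on every sample, then gradient descent converges linearly to every target that satisfies $\eta\norm m^2>\frac dn\max_iy_i^2$. See Appendix~\ref{app:mono}.
\end{remark}

\section{A threshold at unit variance}\label{sec:threshold}

The conditions of the last two sections match in several regimes.

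\begin{theorem}\label{thm:threshold}
Under Assumption~\ref{ass:bdd} the following hold.
\begin{enumerate}[leftmargin=*]
\item If $b_{w_0}>r\max\{\norm{\tw_0},\norm{\Sigma\tw_0}\}$, then $w_0$ is universal if and only if $\tw_0\in\Vcal$.
\item If $\Sigma\preceq I$, then $w_0\ne0$ is universal if and only if $\Sigma\tw_0=\tw_0$ and $w_0^\top x\ge0$ on the support.
\item If $\tr\Sigma\le d$ and $\Sigma\ne I$, then the universal initializations of gradient flow have Lebesgue measure zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. For whitened inputs ($\Sigma=I$), the second item says that an initialization is universal exactly when it is active on almost every input. These initializations form a cone with non-empty interior. The third item shows that scaling each coordinate to unit variance is not a substitute for whitening, since any remaining correlation leaves only a null set. Its proof compares volumes: a rescaled flow cannot decrease volume, but it keeps the trajectories of universal initializations bounded.

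\begin{corollary}[Random initialization]\label{cor:random}
Under Assumption~\ref{ass:bdd}, let $w_0=(\tw_0,b)$, where $b$ is fixed and $\tw_0$ is uniform on the sphere of radius $\rho>0$.
\begin{enumerate}[leftmargin=*]
\item If $\Sigma\succeq I$ and $b\ge r\Lambda\rho$, then $w_0$ is universal with probability $1$.
\item If $\Sigma\not\succeq I$, then for every $b$, with positive probability $w_0$ is not universal. This probability is $1$ when $b>r\rho$.
\end{enumerate}
\end{corollary}

\begin{remark}[The learning rate of the bias]
The threshold equals $1$ because the weights and the bias share a step size. Multiplying the step size of the bias by $\tau^2$ is equivalent to using inputs $\tx/\tau$, weights $\tau\tw$ and the common step size $\eta\tau^2$. The condition then becomes $\Sigma\succeq\tau^2I$. So for every bounded centered density, a large and slowly trained bias makes any given initial weights universal.
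\end{remark}

\section{Characterization for spherically symmetric distributions}\label{sec:sym}

A monotone initialization is active almost everywhere. For the uniform distribution on a ball with variance of order one, this requires a bias of order $\sqrt d\,\norm{\tw_0}$, and for Gaussian inputs it forces $\tw_0=0$. We now show that strictly above the threshold a much smaller bias suffices, and we find its exact value.

\begin{theorem}\label{thm:sym}
Let $\tx$ be spherically symmetric, let $Z$ be its first coordinate, and let $s^2=\E Z^2$. The set of universal initializations of gradient flow is
\[
\begin{array}{ll}
\{w:\ \tw=0,\ b_w>0\} & \text{if } s^2<1,\\[2pt]
\{w\ne0:\ w^\top x\ge0\text{ almost surely}\} & \text{if } s^2=1,\\[2pt]
\{w:\ b_w>\kappa\norm{\tw}\} & \text{if } s^2>1,
\end{array}
\]
where $\kappa$ is the unique positive solution of
\begin{equation}\label{eq:kappa}
\E\big[\sigma(Z-\kappa)\,(Z+1/\kappa)\big]=s^2-1 .
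\end{equation}
\end{theorem}

The integrand in \eqref{eq:kappa} is at most $\one(Z>0)(Z^4+Z^2)/\kappa^2$. Hence $\kappa^2\le\E Z^4/(s^2-1)$, a bound in which the dimension does not appear. For $\mathcal N(0,s^2I)$, Gaussian integration by parts turns the equation into
\[
\phi(\kappa/s)=(s^2-1)\,(\kappa/s)\,\Phi(\kappa/s),
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. For the uniform distribution on a ball of radius $r$ we have $s^2=r^2/(d+2)$, so the threshold is at $r=\sqrt{d+2}$.

The proof is in Appendix~\ref{app:sym}. With the label $0$, the ratio $b_w/\norm{\tw}$ obeys an autonomous equation, and $\kappa$ is its unstable equilibrium. At or below $\kappa$, some half-space stays inactive forever, and a target supported there is never seen. The converse is harder, because a target can push the ratio from above $\kappa$ to below it. We show that the size of this push is bounded by the correlation of the target with a neuron of ratio $-1/\kappa$. If the trajectory ever reaches that ratio, the same correlation puts its loss below $F(0)$.

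\section{Discussion}

A bias term creates the dead region found in \cite{VYS}, and for centered inputs it also provides a way to avoid that region for all targets at once. Whether random weights can be protected in this way depends on whether they decay at least as fast as the bias.

Our description is exact for bounded inputs with $\Sigma\preceq I$, for bounded inputs with a large initial bias, and for gradient flow under spherical symmetry. It is incomplete for general anisotropic inputs with a moderate initial bias. In particular, we do not know whether one direction of variance below $1$ always makes the universal set null. We also do not know whether the cone in Theorem~\ref{thm:sym} is the same for gradient descent. Another question is whether the potential \eqref{eq:G} has an analogue for several neurons.

\appendix
\section*{Appendices}

\section{Auxiliary Results}\label{app:aux}

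For $y\ge0$, the function $\nu_y$ in \eqref{eq:G} is convex. It has the subgradient $\nu_y'(s)=y\one(s>0)-\sigma(-s)$, which is at most $y$. Since $\frac12(\sigma(s)-y)^2=\frac12y^2+\frac12s^2-\nu_y(s)$, we have
\begin{equation}\label{eq:dc}
F(w)=F(0)+\tfrac12w^\top Mw-\E\,\nu_y(w^\top x),\qquad \nabla F(w)=Mw-\E\big[\nu_y'(w^\top x)\,x\big].
\end{equation}
Let $f$ be a quadratic with Hessian $M$ minus a convex function, and define $\nabla f$ using any subgradient of the latter. Then $f(w')\le f(w)+\inner{\nabla f(w),w'-w}+\frac\Lambda2\norm{w'-w}^2$. This gives the standard descent inequality
\begin{equation}\label{eq:descent}
f(w-\eta\nabla f(w))\le f(w)-\tfrac\eta2\norm{\nabla f(w)}^2 .
\end{equation}
It applies to $F$ and to $G(\cdot,u)$.

The next lemma is a qualitative form of \cite[Theorem 5.2]{VYS}, with a step size that does not depend on the gap.

\begin{lemma}\label{lem:basic}
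Let $\Gamma(w)=\inner{\nabla F(w),w-v}$. Then
\begin{equation}\label{eq:Gamma}
\Gamma(w)\ \ge\ \E\big[\one(w^\top x>0)(w^\top x-y)^2\big]\ \ge\ \norm{\nabla F(w)}^2/\Lambda .
\end{equation}
Along either method, $F(w_t)$ and $\norm{w_t-v}$ are non-increasing. Gradient flow from $w_0\neq0$ exists for all time and avoids $0$. If $F(w_T)<F(0)$ for some $T$, then $w_t\to v$.
\end{lemma}

\begin{proof}
If $w^\top x>0$ then $(w^\top x-y)(w^\top x-v^\top x)\ge(w^\top x-y)^2$, as one checks for each sign of $v^\top x$. This gives the first inequality. The second is Cauchy-Schwarz, applied to $\inner{\nabla F(w),a}$ for unit vectors $a$. For gradient descent it follows that
\begin{equation}\label{eq:fejer}
\norm{w_{t+1}-v}^2\le\norm{w_t-v}^2-\eta\,\Gamma(w_t),
\end{equation}
and $F(w_t)$ is non-increasing by \eqref{eq:descent}. For gradient flow, $F(w_t)$ is non-increasing, $\frac d{dt}\norm{w_t-v}^2=-2\Gamma(w_t)$, and
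\begin{equation}\label{eq:norm}
\tfrac{d}{dt}\tfrac12\norm{w_t}^2=-2H(w_t)+L(w_t)\ge-\Lambda\norm{w_t}^2 .
\end{equation}
So solutions stay bounded and cannot reach $0$ in finite time. By Peano's theorem they exist for all time.

Suppose that $F(w_T)<F(0)$. The sum or integral of $\Gamma(w_t)$ is finite, so there is a sequence of times tending to infinity along which $\Gamma(w_t)\to0$ and $w_t$ converges to some $w$. Since $F(w)<F(0)$, the event $w^\top x>0$ has positive probability. In particular $w\ne0$, and $\Gamma(w)=0$ by continuity. By \eqref{eq:Gamma}, almost surely on this event $y=w^\top x>0$, and hence $v^\top x=w^\top x$. As $\tx$ has a density, $w=v$. The distance to $v$ is monotone, so $w_t\to v$.
\end{proof}

The \emph{free trajectory} $q_t$ of $w_0$ is the trajectory of the same method on $H$, that is, with the label $0$. The function $H$ is convex, its gradient $\E[\sigma(w^\top x)x]$ is $\Lambda$-Lipschitz, and its minimizers are the vectors with $w^\top x\le0$ on the support. We use the standard facts about gradient methods on such a function: the distance between two free trajectories does not increase, and each free trajectory converges to a minimizer $q_\infty$. Also, $\norm{\nabla H(q)}\le\Lambda\norm q$ and $\eta\Lambda<1$, so $w_0\ne0$ implies $q_t\ne0$ at all finite times.

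\section{Proofs from Section~\ref{sec:neg}}\label{app:neg}

For centered inputs, define
\[
\Psi(p)=H(p)-\tfrac12\norm p^2 .
\]
We rescale the free trajectory by setting $p_t=(1-\eta)^{-t}q_t$ for gradient descent and $p_t=e^tq_t$ for gradient flow. Since $\nabla H$ is positively homogeneous, these satisfy, respectively,
\[
p_{t+1}=p_t-\eta'\nabla\Psi(p_t)\quad\text{with }\eta'=\frac{\eta}{1-\eta},\qquad\qquad \dot p_t=-\nabla\Psi(p_t).
\]
The function $\Psi-\frac{\Lambda-1}2\norm\cdot^2$ is concave and $\eta'(\Lambda-1)<1$, so $\Psi(p_t)$ is non-increasing for both methods. Homogeneity and the identity $\E[p^\top x]=b_p$ give
\begin{equation}\label{eq:Psi}
\inner{\nabla\Psi(p),p}=2\Psi(p),\qquad \frac{\partial\Psi}{\partial b_p}=\E\,\sigma(-p^\top x),\qquad 2\Psi(p)\le\tp^\top(\Sigma-I)\tp .
\end{equation}

\begin{lemma}\label{lem:die}
Under the hypotheses of Theorem~\ref{thm:neg}, $q_\infty\ne0$.
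\end{lemma}

\begin{proof}
\textbf{Case (a).} The bias of $q_t$ is non-increasing, because the last coordinate of $\nabla H(q)$ is $\E\,\sigma(q^\top x)\ge0$. If this quantity vanishes at $w_0$, then $q_t=w_0$ for all $t$. Otherwise the bias becomes strictly negative, and its limit is negative.

\textbf{Case (b).} Here $\Psi(p_t)\le\Psi(w_0)<0$. By \eqref{eq:Psi}, $\norm{p_t}^2$ grows by at least $4\eta'|\Psi(w_0)|$ per step, or at rate at least $4|\Psi(w_0)|$. So $\norm{p_t}\to\infty$.

Suppose that $b_{p_t}>0$ for all $t$. By \eqref{eq:Psi} this bias is non-increasing, so $\norm{\tp_t}\to\infty$. The constant $a_0=\min_{\norm e=1}\E\,\sigma(e^\top\tx)$ is positive, since $\tx$ is centered and has a density. Therefore
\[
\E\,\sigma(-p_t^\top x)\ge a_0\norm{\tp_t}-b_{w_0}\to\infty,
\]
which forces $b_{p_t}\to-\infty$, a contradiction. Hence $b_{q_T}\le0$ for some $T$, and case (a) applies to $q_T$.

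\textbf{Case (c).} By case (b), it is enough to find $T$ with $\Psi(p_T)<0$. Suppose that $\Psi(p_t)\ge0$ for all $t$.

For gradient descent, let $S=I-\eta'(\Sigma-I)=(I-\eta\Sigma)/(1-\eta)$, which is positive definite. We show by induction that $p_t=(S^t\tw_0,b_{w_0})$ and $\norm{\tp_t}\le\norm{\tw_0}$. If this holds at time $t$, then $p_t^\top x>0$ on the support. Thus $\nabla H(p_t)=Mp_t$ and $p_{t+1}=(S\tp_t,b_{w_0})$. For $\xi\geq0$ we have $\frac12(1-\xi^2)-\xi^2(1-\xi)=\frac12(1-\xi)^2(1+2\xi)\ge0$. Together with \eqref{eq:Psi}, this gives
\[
0\le2\eta'\Psi(p_{t+1})\le\tp_t^\top S^2(I-S)\tp_t\le\tfrac12\tp_t^\top(I-S^2)\tp_t=\tfrac12\big(\norm{\tp_t}^2-\norm{\tp_{t+1}}^2\big),
\]
and the induction is complete. So $S^t\tw_0$ is bounded. On $\Vcal^\perp$ the eigenvalues of $S$ exceed $1$, hence $\tw_0\in\Vcal$, a contradiction.

For gradient flow, $\norm{p_t}$ is non-increasing by \eqref{eq:Psi}. While $b_{p_t}>r\norm{\tp_t}$ the bias is constant, so $\norm{\tp_t}$ is non-increasing and this inequality persists. Thus $\tp_t=e^{t(I-\Sigma)}\tw_0$ for all $t$. This is bounded, which gives the same contradiction.
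\end{proof}

Let $K$ be the convex hull of the support of $\tx$. A point $\tx^*\in K$ is \emph{exposed} by a unit vector $a$ if it is the unique maximizer of $a^\top\tx$ on $K$.

\begin{lemma}\label{lem:cap}
Suppose that the support is bounded, that $\tx^*$ is exposed by $a$, and that $q_\infty^\top(\tx^*,1)<0$. Then for all sufficiently small $\epsilon>0$, the target $v_\epsilon=(a,\epsilon-a^\top\tx^*)$ is non-trivial and $F(w_t)\ge F(0)$ for all $t$.
\end{lemma}

\begin{proof}
An exposed point of $K$ lies in the support, so $v_\epsilon$ is non-trivial. Its labels lie in $[0,\epsilon]$, and the cap of $K$ on which they are positive shrinks to $\tx^*$ as $\epsilon\to0$. Hence there is an open ball $B$ centered at $q_\infty$ such that, for all small $\epsilon$, every $w\in B$ has $w^\top x<0$ on the cap. On $B$ we have $L=0$, so $\nabla F=\nabla H$ and $F\ge F(0)$. A trajectory that enters $B$ stays there, since its distance to $q_\infty$ cannot increase.

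Fix $T$ with $q_T\in B$. Everywhere $\norm{\nabla F-\nabla H}\le\epsilon\sqrt\Lambda$, and the free dynamics are non-expansive. Thus $\norm{w_T-q_T}\le T\epsilon\sqrt\Lambda$, and $w_T\in B$ for small $\epsilon$. This proves the claim for $t\ge T$. It follows for earlier times because $F(w_t)$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:die}, $q_\infty\ne0$. The affine function $\tx\mapsto q_\infty^\top x$ is non-positive on $K$. It does not vanish identically there, since $K$ has non-empty interior. A compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem, see \cite[Section 18]{Rock}). So the function is negative at some exposed point, and Lemma~\ref{lem:cap} applies.
\end{proof}

Note that this argument rules out universality whenever the support is bounded and $q_\infty\neq0$.

\begin{proof}[Proof of Corollary~\ref{cor:neg}]
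Each unit vector $a$ exposes the point $ra$. Almost surely $q_\infty\ne0$, and then $q_\infty^\top(ra,1)=0$ for at most one $a$. These events are therefore essentially disjoint for different $a$, and only countably many of them have positive probability. Choose any other $a$. By Lemma~\ref{lem:cap}, almost every $w_0$ fails on $v_\epsilon$ for all sufficiently small $\epsilon$, and the claim follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Here $\E\tx=1/4$ and $\E\tx^2=13/12$. The eigenvectors of $M$ are the multiples of $(1,k)$ with $3k^2+k-3=0$, that is, $k\approx0.85$ and $k\approx-1.18$. In both cases $\tx+k$ changes sign on the support.

Let $w_0\neq0$. The direction $q_t/\norm{q_t}$ obeys an autonomous Lipschitz equation on the unit circle, whose equilibria are the directions $e$ with $\nabla H(e)\in\R e$. Equilibria exist (any dead direction is one), so the direction is either constant or converges monotonically to an equilibrium. Call its limit $e$. If $e^\top x\ge0$ on the support, then $\nabla H(e)=Me$ and $e$ is an eigenvector of $M$, which is impossible. So $e^\top x<0$ at an endpoint $\tx^*$ of the support.

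Take the targets $v_\epsilon$ of Lemma~\ref{lem:cap} at this endpoint. For all small $\epsilon$, we have $L=0$ on a fixed conical neighborhood of $e$. If the direction is constant, then $w_t=q_t$ stays in this neighborhood. Otherwise some $q_T$ lies in the cone over a short open arc that ends at $e$. This cone is invariant under the free flow and contained in the neighborhood. For small $\epsilon$, the point $w_T$ lies in the same cone, and the trajectory stays there. In both cases $F(w_t)\ge F(0)$ for all $t$.
\end{proof}

\section{Proofs from Section~\ref{sec:mono}}\label{app:mono}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
On the support, $u_t^\top x$ decreases to $0$, so it is non-negative. Since $w_0\ne0$ and $\tx$ has a density, $w_0^\top x>0$ almost surely. Let $z_t=w_t-u_t$. From \eqref{eq:G} and \eqref{eq:dc},
\[
\nabla_zG(z,u)=\nabla F(u+z)-Mu,\qquad G(0,w_0)=0,\qquad\nabla_zG(0,w_0)=-m .
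\]
For a non-trivial target $m\ne0$, since its last coordinate is $\E y>0$. Next, $\nu_y'\le y$, so the integrand of $G$ is non-decreasing in $u^\top x$. Therefore
\begin{equation}\label{eq:Gmono}
G(z,u_{t'})\le G(z,u_t)\qquad\text{for all $z$ and all $t'\ge t$}.
\end{equation}
Finally, since $m^\top u_t\ge0$,
\begin{equation}\label{eq:FG}
F(w_t)-F(0)-G(z_t,u_t)=u_t^\top Mw_t-\tfrac12u_t^\top Mu_t-m^\top u_t\le\Lambda\norm{u_t}\norm{w_t}.
\end{equation}

For gradient descent, $z_{t+1}=z_t-\eta\nabla_zG(z_t,u_t)$. By \eqref{eq:Gmono} and \eqref{eq:descent},
\[
G(z_{t+1},u_{t+1})\le G(z_{t+1},u_t)\le G(z_t,u_t)-\tfrac\eta2\norm{\nabla_zG(z_t,u_t)}^2 .
\]
So $G(z_t,u_t)\le-\frac\eta2\norm m^2$ for all $t\ge1$, and \eqref{eq:gap} follows from \eqref{eq:FG}.

For gradient flow, $\dot z_t=-\nabla_zG(z_t,u_t)$, and $G$ is continuously differentiable where $u+z\ne0$. Thus
\[
\tfrac d{dt}G(z_t,u_t)=-\norm{\nabla_zG(z_t,u_t)}^2-\E\big[(y-\nu_y'(w_t^\top x))\,(Mu_t)^\top x\big]\le0 .
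\]
At $t=0$ the derivative is $-\norm m^2$. Hence $G(z_t,u_t)\le G(z_1,u_1)<0$ for all $t\ge1$.

For both methods, $w_t$ is bounded by Lemma~\ref{lem:basic}, and $u_t\to0$. By \eqref{eq:FG}, $F(w_t)<F(0)$ for large $t$. Lemma~\ref{lem:basic} then gives $w_t\to v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
In the first item, $Mu_t$ is a positive multiple of $w_0$. The second item is a special case of the first. In the third, the eigenvalues of $I-\eta\Sigma$ on $\Vcal$ lie in $(0,1-\eta]$, so
\[
(Mu_t)^\top x=(1-\eta)^tb_{w_0}+\big((I-\eta\Sigma)^t\Sigma\tw_0\big)^\top\tx\ge(1-\eta)^t\big(b_{w_0}-r\norm{\Sigma\tw_0}\big)\ge0 .
\]
For gradient flow, replace $(1-\eta)^t$ by $e^{-t}$ and $(I-\eta\Sigma)^t$ by $e^{-t\Sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $\norm m\ge m^\top v=2F(0)$, so $\frac\eta2\norm m^2\ge2\delta$. Also $\norm{u_t}\le e^{-\eta\lambda t}\norm{w_0}$ and $\norm{w_t}\le\norm{w_0}+2$. Since $F(0)\le\Lambda/2$, we have $\delta\le\Lambda/4$ and $T_0\ge1$. So \eqref{eq:gap} gives $F(w_t)\le F(0)-\delta$ for all $t\ge T_0$.

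Let $A_t$ be the event that $w_t^\top x>0$ and $v^\top x>0$. Then
\begin{equation}\label{eq:overlap}
F(0)-F(w_t)=\tfrac12\E\big[\one(w_t^\top x>0)\big(y^2-(w_t^\top x-y)^2\big)\big]\le\tfrac12\E\big[\one(A_t)\,y^2\big].
\end{equation}
Hence $\Pr[A_t]\ge\pi_0:=2\delta/c^2$ for $t\geq T_0$.

We continue as in \cite{VYS}. Let $a\in\R^{d+1}$ be a unit vector, and let $\xi=\pi_0/(16cc')\le1/16$. If $\norm{\tilde a}\le1/(4c)$, then $|a^\top x|\ge(\sqrt{15}-1)/4>\xi$ on the support. Otherwise, the density bound gives $\Pr[|a^\top x|\le\xi]\le8cc'\xi=\pi_0/2$. In both cases
\[
\E\big[\one(A_t)(a^\top x)^2\big]\ge\xi^2\pi_0/2=\gamma .
\]
By \eqref{eq:Gamma}, $\Gamma(w_t)\ge\gamma\norm{w_t-v}^2$ for $t\ge T_0$, and the theorem follows from \eqref{eq:fejer}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:finite}]
Here $M$ is positive definite, and \eqref{eq:gap}, \eqref{eq:Gamma}, \eqref{eq:fejer} and \eqref{eq:overlap} remain valid. For all large $t$, \eqref{eq:gap} gives $F(0)-F(w_t)>\frac d{2n}\max_iy_i^2$. By \eqref{eq:overlap}, $A_t$ then contains at least $d+1$ samples. These span $\R^{d+1}$, and there are finitely many such sets. So $\Gamma(w_t)\ge\gamma'\norm{w_t-v}^2$ for a constant $\gamma'>0$, and \eqref{eq:fejer} gives linear convergence.
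\end{proof}

\section{Proofs from Section~\ref{sec:threshold}}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The first item follows from Corollary~\ref{cor:mono}(3) and Theorem~\ref{thm:neg}(c).

For the second, $M\preceq I$ gives
\[
\E[\sigma(w_0^\top x)^2]\le w_0^\top Mw_0\le\norm{w_0}^2 .
\]
Both inequalities are equalities exactly when the two stated conditions hold. In that case Corollary~\ref{cor:mono}(1) applies, and otherwise Theorem~\ref{thm:neg}(b) applies.

For the third, consider the rescaled flow $p_t$ of Appendix~\ref{app:neg}. Let $\mathcal C$ be the closed cone of starting points for which $\Psi(p_t)\ge0$ for all $t\geq0$. Outside $\mathcal C$, case (b) of Lemma~\ref{lem:die} applies at some time, so $q_\infty\ne0$. Thus every universal initialization lies in $\mathcal C$, and it is enough to show that $\mathcal C_1=\mathcal C\cap\{0<\norm w\le1\}$ is null.

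By \eqref{eq:Psi} the norm does not increase along trajectories in $\mathcal C$, so the flow maps $\mathcal C_1$ into itself. Away from the origin, $H$ has the continuous Hessian $\E[\one(p^\top x>0)xx^\top]$. Hence the time-$t$ map is a $C^1$ diffeomorphism of $\R^{d+1}\setminus\{0\}$. By Liouville's formula, its Jacobian determinant is
\[
\exp\int_0^t\Big(d-\tr\Sigma+\E\big[\one(p_\tau^\top x\le0)\norm x^2\big]\Big)\,d\tau\ \ge\ 1 .
\]
The image of $\mathcal C_1$ has volume at most that of $\mathcal C_1$, which is finite. So for almost every $w_0\in\mathcal C_1$, the determinant equals $1$ at all integer times. For such $w_0$ the integrand vanishes identically, so $p_t^\top x>0$ almost surely for every $t$. Then $\tp_t=e^{t(I-\Sigma)}\tw_0$. This is bounded, so $\tw_0\in\Vcal$. Finally, $\tr\Sigma\le d$ and $\Sigma\ne I$ imply that $\Sigma$ has an eigenvalue below $1$. Therefore $\Vcal$ is a proper subspace, and $\mathcal C_1$ is null.
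\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The first item follows from Corollary~\ref{cor:mono}(3). If $\Sigma\not\succeq I$, then $\tw_0^\top\Sigma\tw_0<\norm{\tw_0}^2$ on a non-empty open subset of the sphere. On this subset, condition (b) of Theorem~\ref{thm:neg} holds for every $b$. If $b>r\rho$, then condition (c) holds almost surely.
\end{proof}

\section{Proofs from Section~\ref{sec:sym}}\label{app:sym}

When $\tw\ne0$, we write $w=(\rho e,b)$ with $\rho>0$ and $\norm e=1$. We put $k=b/\rho$ and $Z=e^\top\tx$. The law of $Z$ does not depend on $e$. Along gradient flow,
\begin{equation}\label{eq:rhob}
\dot\rho=-\E\big[(\sigma(w^\top x)-y)\one(Z>-k)\,Z\big],\qquad \dot b=-\E\big[(\sigma(w^\top x)-y)\one(Z>-k)\big].
\end{equation}
It follows that
\begin{equation}\label{eq:k}
\dot k=\psi(k)+\frac1\rho\,\E\big[y\,\one(Z>-k)(1-kZ)\big],\qquad\psi(k):=\E\big[\sigma(Z+k)(kZ-1)\big].
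\end{equation}
The function $\psi$ is locally Lipschitz. We need three lemmas.

\begin{lemma}\label{lem:psi}
If $s^2\le1$, then $\psi\le0$ on $\R$. If $s^2>1$, then \eqref{eq:kappa} has a unique positive solution $\kappa$. In that case $\psi(\kappa)=0$, $\psi>0$ on $(\kappa,\infty)$, and both $\Pr[Z>\kappa]$ and $\Pr[Z>1/\kappa]$ are positive.
\end{lemma}

\begin{proof}
For $k\le0$, the integrand of $\psi$ is non-positive. For $k>0$, we use $\sigma(Z+k)=Z+k+\sigma(-Z-k)$ and the symmetry of $Z$ to get
\[
\psi(k)=k\big(s^2-1-\chi(k)\big),\qquad\chi(k)=\E\big[\sigma(Z-k)(Z+1/k)\big]\ge0 .
\]
The function $\chi$ is continuous and non-increasing, and it is strictly decreasing where it is positive. It tends to $\infty$ at $0$ and to $0$ at $\infty$. This proves every claim except the last. If $\Pr[Z>1/\kappa]=0$, then the integrand of $\psi(\kappa)$ is almost surely non-positive. It is negative on the event $0<Z<1/\kappa$, which then has probability $\frac12$. This contradicts $\psi(\kappa)=0$.
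\end{proof}

By symmetry, a free trajectory with $\tw_0\neq0$ keeps $e$ fixed. It also keeps $\rho>0$, since the axis $\tw=0$ is invariant and $\nabla H$ is Lipschitz. Its ratio obeys $\dot k=\psi(k)$.

\begin{lemma}\label{lem:hide}
Suppose that $\tw_0\neq0$, that the free trajectory satisfies $k_t\le j$ for all $t$, and that $\Pr[Z<-j]>0$. Then $w_0$ is not universal.
\end{lemma}

\begin{proof}
The target $v=(-e,-j)$ is non-trivial. The free trajectory $q_t=\rho_t(e,k_t)$ satisfies $q_t^\top x\le-\rho_t\,v^\top x$. Hence for every $w$,
\[
\rho_t\,y\,\one(w^\top x>0)\le|(w-q_t)^\top x| .
\]
This gives $\norm{\nabla F(w)-\nabla H(w)}\le\Lambda\norm{w-q_t}/\rho_t$, and Gr\"onwall's inequality shows that $w_t=q_t$. Since $L(q_t)=0$, we have $F(w_t)\ge F(0)$ for all $t$.
\end{proof}

The next lemma is a version of the angle monotonicity in \cite{YS}.

\begin{lemma}\label{lem:angle}
For any target and any fixed $j\in\R$, the quantity $\ell_j(t)=\E[y\,\sigma(e_t^\top\tx+j)]$ is non-increasing along gradient flow as long as $\rho_t>0$.
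\end{lemma}

\begin{proof}
Let $\perp$ denote the component orthogonal to $e$, and let $J_j=\E[y\,\one(Z>-j)\,\tx^\perp]$. By symmetry, the weight part of $\nabla H$ is parallel to $e$. Hence $\dot e=J_k/\rho$ and $\dot\ell_j=\inner{J_j,J_k}/\rho$. It is enough to show that each $J_j$ is a non-negative multiple of $\tv^\perp$.

The component of $J_j$ along any direction orthogonal to both $e$ and $\tv$ vanishes, by reflection in that direction. Let $Y=(\tv^\perp)^\top\tx$. Then
\[
\inner{J_j,\tv^\perp}=\E\big[\one(Z>-j)\,\sigma\big((\tv^\top e)Z+b_v+Y\big)\,Y\big].
\]
This is non-negative, because $Y$ is symmetric given $Z$ and $\sigma$ is non-decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
A point $(0,b)$ is stationary if $b\le0$, and it is universal if $b>0$ by Corollary~\ref{cor:mono}(2). So assume that $\tw_0\ne0$.

Suppose first that $s^2\le1$. If $\Pr[Z<-k_0]>0$, then Lemmas~\ref{lem:psi} and~\ref{lem:hide}, with $j=k_0$, show that $w_0$ is not universal. Otherwise $w_0^\top x\ge0$ almost surely, and by symmetry the support is bounded. By Theorem~\ref{thm:threshold}(2), $w_0$ is then universal if and only if $s^2=1$.

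Now let $s^2>1$. If $k_0\le\kappa$, then the free trajectory satisfies $k_t\le\kappa$, since $\psi(\kappa)=0$. Lemma~\ref{lem:hide} with $j=\kappa$ shows that $w_0$ is not universal.

It remains to treat $k_0>\kappa$. Suppose that for some non-trivial target, a trajectory does not converge to $v$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:fail}
L(w_t)\le H(w_t)\qquad\text{for all }t .
\end{equation}
By Corollary~\ref{cor:mono}(2), the trajectory also avoids the ray $\{(0,b):b>0\}$. We derive a contradiction in three steps.

\textbf{Step 1: A bound on the push out of the cone.} Define
\[
U=Z+\kappa,\qquad V=\kappa Z-1,\qquad\alpha=\frac{\rho+\kappa b}{1+\kappa^2},\qquad\beta=\frac{\kappa\rho-b}{1+\kappa^2}.
\]
Then $w^\top x=\alpha U+\beta V$. Initially $\rho>0$, $\alpha>0$ and $\beta<0$. Let $t^*\in(0,\infty]$ be the first time at which $\rho=0$ or $\alpha=0$. Put
\[
h=\E[\sigma(V)^2],\qquad\ell(t)=\E[y\,\sigma(V)]=\kappa\,\ell_{-1/\kappa}(t).
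\]
The constant $h$ is positive by Lemma~\ref{lem:psi}, and $\ell$ is non-decreasing on $[0,t^*)$ by Lemma~\ref{lem:angle}.

Since $\E[\sigma(U)V]=\psi(\kappa)=0$, for $\alpha,\beta\ge0$ we have
\[
\E\big[\sigma(w^\top x)V\big]=\E\big[\big(\sigma(\alpha U+\beta V)-\sigma(\alpha U)\big)V\big]\ge h\beta .
\]
Indeed, the integrand is non-negative everywhere. On the event $V>0$ we also have $U>0$, so there it equals $\beta V^2$. By \eqref{eq:rhob}, whenever $t<t^*$ and $\beta\ge0$,
\[
(1+\kappa^2)\,\dot\beta=-\E\big[\sigma(w^\top x)V\big]+\E\big[y\,\one(Z>-k)V\big]\le-h\beta+\ell(t).
\]
So $h\beta_t-\ell(t)$ starts out negative and is non-increasing whenever it is positive. Therefore
\begin{equation}\label{eq:push}
h\beta_t\le\ell(t)\qquad\text{for all }t<t^* .
\end{equation}

\textbf{Step 2: $t^*=\infty$.} Suppose that $t^*$ is finite. If $\rho=0$ at time $t^*$, then $\alpha\ge0$ and $w\ne0$ give $b>0$. This puts the trajectory on the excluded ray. Otherwise $\alpha=0$ and $\beta=\rho/\kappa>0$ at time $t^*$, so $w^\top x=\beta V$. By continuity \eqref{eq:push} holds at $t^*$, and thus
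\[
H(w_{t^*})-L(w_{t^*})=\tfrac12h\beta^2-\beta\,\ell(t^*)\le-\tfrac12h\beta^2<0 .
\]
This contradicts \eqref{eq:fail}.

\textbf{Step 3: The limiting direction.} Every non-zero vector $(\rho e,b)$ with $\rho\ge0$ and $\alpha\ge0$ is active on the event $Z>1/\kappa$, which has positive probability. By compactness, $H(w)\ge c_0\norm w^2$ for all such vectors, with some $c_0>0$. By \eqref{eq:norm} and \eqref{eq:fail},
\[
\tfrac d{dt}\tfrac12\norm{w_t}^2\le-H(w_t)\le-c_0\norm{w_t}^2 .
\]
So $w_t\to0$. Using \eqref{eq:fail} again, $L(w_t/\norm{w_t})\le\frac\Lambda2\norm{w_t}\to0$.

Choose times $t_n\to\infty$ along which $w_t/\norm{w_t}\to\bar w$ and $e_t\to\bar e$. Then $L(\bar w)=0$, which means that
\begin{equation}\label{eq:blind}
y=0\quad\text{almost surely on the event }\bar w^\top x>0 .
\end{equation}
This event contains $\{\bar e^\top\tx>1/\kappa\}$, so $\ell(t_n)\to0$. As $\ell$ is non-negative and non-decreasing, it vanishes identically. By \eqref{eq:push}, $\beta_t\le0$ for all $t$, that is, $k_t\ge\kappa$.

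Consequently $\bar w$ has a positive bias, and the event in \eqref{eq:blind} contains $\{\bar e^\top\tx>0\}$. The same reasoning now shows that $\ell_0$ vanishes identically. So at every time, $y=0$ almost surely on the event $Z>0$. The second term in \eqref{eq:k} is then non-negative, and $\dot k\ge\psi(k)$. Since $k_0>\kappa$ and $\psi>0$ on $(\kappa,\infty)$, we get $k_t\to\infty$. Hence $\bar w=(0,1)$, and \eqref{eq:blind} says that $y=0$ almost surely. This contradicts the non-triviality of the target.
\end{proof}

\end{document}
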